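# Proximal gradient methods beyond stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone proximal gradient method, applied to the sum of a function with locally Lipschitz gradient and a lower semicontinuous function, accumulates at stationary points. These may be saddles. We give a deterministic stepsize rule that excludes them: from time to time, hold the stepsize fixed until consecutive steps are nearly parallel, and then switch to half its value. Suppose that the nonsmooth term is semialgebraic or definable. Then, for almost all quadratic perturbations of the data and from *every* starting point, each infinite run with an accumulation point converges to a strong local minimizer. For an arbitrary lower semicontinuous term the same holds, unless a subsequence of the errors decays faster than every geometric sequence. The method uses no randomization, damping, or second-order information.

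**Keywords.** Composite optimization · Nonmonotone line search · Saddle avoidance · Generic properties

**AMS MSC.** 49J52 · 65K05 · 90C26

## 1 Introduction

We study the composite problem

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{P}
$$

where $f$ is differentiable and $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is accessed through its proximal mapping. Neither term need be convex.

De Marchi [7] analyzed a backtracking proximal gradient method for (P) that uses the averaged merit of Zhang and Hager [23]. His main result [7, Thm 4.6] assumes that $\nabla f$ is locally Lipschitz or that $g$ is continuous on its domain. It states that each accumulation point $x^\star$ satisfies $0\in\partial\varphi(x^\star)$, with $\partial$ the limiting subdifferential, and that $\varphi(x^k)\to\varphi(x^\star)$.

That method leaves the trial stepsizes to the user. We ask whether they can be chosen so that accumulation points are local minimizers, regardless of the starting point. A sequence of small stepsizes fixed in advance cannot achieve this, even for quadratic data (Example 5.1). We show that stepsizes which react to the iterates can.

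### 1.1 Related Work

The first-order theory of [7, 13] has been sharpened in two ways. For locally Lipschitz $\nabla f$, accumulation points are proximally stationary. Olikier and Waldspurger [20] proved this for indicator functions, and Kume and Yamada [14] for general $g$. Under the Kurdyka–Łojasiewicz property, the whole sequence converges [11, 12]. None of these results excludes saddles.

Guarantees of saddle avoidance for gradient-type methods are typically probabilistic. Lee et al. [15] use random starting points. Davis and Drusvyatskiy [5] extend this to a damped proximal gradient method with constant stepsize and weakly convex $g$, and obtain local minimizers for generic semialgebraic problems. Bai et al. [1] treat certain regularizers that are not weakly convex. For smooth objectives, Muşat and Boumal cover a stabilized line search [18] and variable stepsizes [19], again for almost all starting points. Other results rely on noise [2, 6] or on random coordinate selection [3]. Deterministic second-order guarantees usually require curvature computations, as in trust-region methods [17].

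Several ideas used below have precedents. Noncommuting linearizations also drive the escape from saddles in [3]. Holding a stepsize until an approximate eigenvector appears is a device of cyclic spectral methods [4]. Our genericity argument parametrizes the graph of the subdifferential by the proximal mapping and applies Alexandrov's theorem, following [21]. For generic properties of semialgebraic problems, see [9].

### 1.2 Contribution

We strengthen the conclusion of [7, Thm 4.6] in the case of a locally Lipschitz gradient.

- Algorithm 3.1 only selects the parameters of the iteration in [7]. It needs no Lipschitz constant, and it allows arbitrarily long stretches of nonmonotone steps with any safeguarded stepsize.
- Under explicit local conditions, an accumulation point is the limit of the run and a strong local minimizer (Theorem 4.6).
- For almost all quadratic perturbations of $f$ and $g$, this conclusion holds for every infinite run, provided that $g$ is definable or that the error does not decay superlinearly along a subsequence (Theorem 4.9, the main result). We assume neither weak convexity of $g$ nor twice differentiability of $f$.
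- For smooth Morse functions, the objective need not be perturbed at all (Corollary 4.10).

The exceptional set of perturbations is independent of the starting point and of all free choices in the algorithm. To our knowledge, this is the first guarantee of its kind for a deterministic method that takes only proximal gradient steps. Some genericity is necessary (Example 5.2). The results are asymptotic, and they do not exclude that a run starts at, or lands exactly on, a saddle and stops there.

### Outline

Section 2 introduces local second-order models and Section 3 states the algorithm. The results are proved in Section 4, and Section 5 gives examples.

## 2 Preliminaries

Let $g$ be proper, lower semicontinuous (lsc) and prox-bounded with threshold $\gamma_g$. For $0<\gamma<\gamma_g$, the mapping

$$
\operatorname{prox}_{\gamma g}(y):=\operatorname*{arg\,min}_z\Big\{g(z)+\tfrac1{2\gamma}\|z-y\|^2\Big\}
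$$

has nonempty compact values and a closed graph, and it is bounded on bounded sets [22, Thm 1.25]. We write $\mathrm T_\gamma(x):=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$.

Let $\mathcal G_\gamma=\mathcal G_\gamma(g)$ be the set of pairs $(x,w)$ with

$$
g(z)\ge g(x)+\langle w,z-x\rangle-\tfrac1{2\gamma}\|z-x\|^2\qquad\text{for all }z.\tag{2.1}
$$

Equivalently, $x\in\operatorname{prox}_{\gamma g}(x+\gamma w)$. These sets are closed, and they grow as $\gamma$ decreases. Adding two instances of (2.1) gives

$$
\langle w-w',x-x'\rangle\ge-\Big(\tfrac1{2\gamma}+\tfrac1{2\gamma'}\Big)\|x-x'\|^2
\quad\text{for }(x,w)\in\mathcal G_\gamma,\ (x',w')\in\mathcal G_{\gamma'}.\tag{2.2}
$$

"Definable" refers to an o-minimal structure on the real field; semialgebraic functions are definable. We use three classical facts.

- **(F1)** (Alexandrov, Mignot; see [16] and [22, Ch. 13].) Let $\Psi:\mathbb R^n\to\mathbb R$ be convex. For almost every $y$ there are a vector $x$ and a symmetric matrix $\Pi\succeq0$ such that $\partial\Psi(y)=\{x\}$ and
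$$
\sup_{x'\in\partial\Psi(y+\eta)}\|x'-x-\Pi\eta\|=o(\|\eta\|),\qquad
\Psi(y+\eta)=\Psi(y)+\langle x,\eta\rangle+\tfrac12\langle\Pi\eta,\eta\rangle+o(\|\eta\|^2).
$$
- **(F2)** (Stepanov [10, 3.1.9].) A map $u:\mathbb R^n\to\mathbb R^n$ is differentiable at almost every point $y$ at which $u(y+\eta)-u(y)=O(\|\eta\|)$.
- **(F3)** (Cell decomposition [8].) Outside a closed null set, a definable function $\mathbb R^n\to\mathbb R$ is $C^2$ and its Hessian has locally constant rank.

### 2.1 Stationarity Concepts

A point $x^\star$ is *proximally stationary* if $(x^\star,-\nabla f(x^\star))\in\mathcal G_\gamma$ for some $\gamma>0$. This implies $0\in\partial\varphi(x^\star)$. It is a *strong local minimizer* if $\varphi(x)\ge\varphi(x^\star)+c\|x-x^\star\|^2$ for some $c>0$ and all $x$ near $x^\star$.

**Definition 2.1.** Let $x^\star$ be proximally stationary, $w^\star:=-\nabla f(x^\star)$ and $\sigma>0$. A *$\sigma$-model* at $x^\star$ consists of a subspace $V$, with orthogonal projector $P$, and symmetric operators $F,G$ on $V$ with the following properties.

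- **(m1)** As $(x,w)\to(x^\star,w^\star)$ in $\mathcal G_\sigma$, with $h:=x-x^\star$ and $\rho:=\|h\|+\|w-w^\star\|$,
$$
h-Ph=o(\rho),\qquad P(w-w^\star)=GPh+o(\rho),
$$
$$
g(x)=g(x^\star)+\langle w^\star,h\rangle+\tfrac12\langle GPh,Ph\rangle+o(\rho^2).
$$
- **(m2)** $P\big(\nabla f(x^\star+\xi)-\nabla f(x^\star)\big)=F\xi+o(\|\xi\|)$ as $\xi\to0$ in $V$.
- **(m3)** $G+\gamma^{-1}I\succeq0$ whenever $(x^\star,w^\star)\in\mathcal G_\gamma$.

The model is *tight* if, in (m1), we even have $h-Ph=o(\|h\|)$.

If $g$ has an active manifold, one can think of $V$ as its tangent space. We set

$$
H:=F+G,\qquad M_\gamma:=\gamma^{-1}I+G,\qquad A_\gamma:=I-M_\gamma^{-1}H=M_\gamma^{-1}(\gamma^{-1}I-F).
$$

Here $H$ is a reduced Hessian and $A_\gamma$ is the linearized proximal gradient step. If $M_\gamma\succ0$, then $A_\gamma$ is diagonalizable with real eigenvalues. When $V=\{0\}$, we regard $H$ as positive definite.

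Fix $\gamma_{\max}\in(0,\gamma_g)$ and let $\Gamma:=\{2^{-i}\gamma_{\max}: i\ge0\}$.

**Definition 2.2.** A model is *nondegenerate* if the following hold for every $a\in\Gamma$, with $b:=a/2$.

- **(n1)** $H$ and $M_a$ are invertible.
- **(n2)** If $M_a\succ0$, then $\lambda+\lambda'\ne0$ for all eigenvalues $\lambda,\lambda'$ of $A_a$, equal or not.
- **(n3)** If $M_a\succ0$ and $A_b^ie\to0$ as $i\to\infty$ for some eigenvector $e$ of $A_a$, then $H\succ0$.

A proximally stationary point is *regular* if it has a nondegenerate $\sigma$-model for every sufficiently small $\sigma$. It is *tightly regular* if these models can be chosen tight.

Regular points may be saddles. At a saddle, (n3) says that no eigenvector for one stepsize lies in the stable subspace for the other.

## 3 Methods

Fix $0<\gamma_{\min}\le\gamma_{\max}$, $0<\alpha_{\min}\le\alpha_{\max}<1$, $0<\beta_{\min}\le\beta_{\max}<1$ and $p_{\min}\in(0,1]$. Let $x^0\in\operatorname{dom}g$ and $\Phi_0:=\varphi(x^0)$. Given a trial stepsize $\gamma_k$ and a weight $p_k\in[p_{\min},1]$, iteration $k$ of [7, Alg. 3.1] proceeds as follows.

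1. Compute any $x^k\in\mathrm T_{\gamma_k}(x^{k-1})$. Pick $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $\beta_k\in[\beta_{\min},\beta_{\max}]$.
2. If $\varphi(x^k)>\Phi_{k-1}-\frac{1-\alpha_k}{2\gamma_k}\|x^k-x^{k-1}\|^2$, replace $\gamma_k$ by $\beta_k\gamma_k$ and return to 1.
3. Set $\Phi_k:=(1-p_k)\Phi_{k-1}+p_k\varphi(x^k)$.

From now on, $\gamma_k$ denotes the accepted stepsize. Put

$$
d^k:=x^k-x^{k-1},\qquad
\lambda_k:=\frac{\langle d^k,d^{k-1}\rangle}{\|d^{k-1}\|^2},\qquad
\theta_k:=\tfrac12\min_{1\le i\le k}\|d^i\|^{1/i}.
$$

The *alignment test* of round $j$ is

$$
\|d^k-\lambda_kd^{k-1}\|\le\tfrac1j\|d^{k-1}\|\qquad\text{and}\qquad|\lambda_k|\ge\theta_k.\tag{3.1}
$$

> **Algorithm 3.1.** Set $a\leftarrow\gamma_{\max}$ and $x^{\rm ref}\leftarrow x^0$. For $j=1,2,\dots$, perform a round with three phases.
>
> - *Free phase.* Perform finitely many iterations, possibly none, with arbitrary trial stepsizes in $[\gamma_{\min},\gamma_{\max}]$ and arbitrary weights.
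> - *Waiting phase.* Iterate with trial stepsize $a$ and weight $1$ until two consecutive iterations $k-1,k$ of this phase satisfy (3.1).
> - *Switching phase.* Perform $j$ iterations with trial stepsize $a/2$ and weight $1$.
>
> After each iteration, check both safeguards in this order.
>
> - (S1) If the iteration backtracked in a waiting or switching phase, set $a\leftarrow a/2$.
> - (S2) If $\|x^k-x^{\rm ref}\|>1$, set $x^{\rm ref}\leftarrow x^k$ and $a\leftarrow\gamma_{\max}$.
>
> If either safeguard is triggered, the current round ends.

We call the iterations of waiting and switching phases *probing iterations*. Safeguard (S1) replaces knowledge of a Lipschitz constant, and (S2) removes the need to assume bounded iterates. By Lemma 4.1, the trial stepsizes of a bounded run have a positive lower bound. Such a run is therefore also a run of [7, Alg. 3.1], with a possibly smaller $\gamma_{\min}$.

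### 3.1 Termination Criteria

We stop only if $d^k=0$. In that case $x^k$ is proximally stationary and passes the stopping test of [7] for every tolerance. As in [7, Thm 4.6], the analysis concerns infinite runs, so $d^k\neq0$ for all $k$.

## 4 Convergence Analysis

The following assumptions are in force throughout.

- **(a1)** $f:\mathbb R^n\to\mathbb R$ is differentiable and $\nabla f$ is locally Lipschitz.
- **(a2)** $g$ is proper, lsc and prox-bounded, and $\gamma_{\max}<\gamma_g$.

We do not assume that $\varphi$ is bounded below. The definition of the step gives

$$
(x^k,w^k)\in\mathcal G_{\gamma_k},\qquad\text{where } w^k:=-\gamma_k^{-1}d^k-\nabla f(x^{k-1}).\tag{4.1}
$$

With $\kappa:=p_{\min}(1-\alpha_{\max})/(2\gamma_{\max})$, the acceptance test and the merit update give

$$
\varphi(x^k)\le\Phi_k\le\Phi_{k-1}-\kappa\|d^k\|^2.\tag{4.2}
$$

The first two lemmas adapt known arguments [7, 13, 14] to our stepsize rule.

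**Lemma 4.1 (Well-definedness).** For every bounded set $B$ there is $\gamma_B\in(0,\gamma_{\max}]$ such that:

(i) if $x\in B\cap\operatorname{dom}g$, $\gamma\le\gamma_B$ and $z\in\mathrm T_\gamma(x)$, then $\varphi(z)\le\varphi(x)-\frac{1-\alpha_{\min}}{2\gamma}\|z-x\|^2$;

(ii) if $x^{k-1}\in B$, then the line search of iteration $k$ ends with $\gamma_k\ge\gamma_B$.

*Proof.* Let $B'$ be the set of points within distance $2$ of $B$. For $\gamma<\gamma_{\max}$, take $z\in\mathrm T_\gamma(x)$ and $z'\in\mathrm T_{\gamma_{\max}}(x)$. Adding their minimality inequalities gives $\|z-x\|\le\|z'-x\|$. Hence $B'$ and all trial points issued from it lie in one ball. Let $L>0$ be a Lipschitz constant of $\nabla f$ on this ball, and put $\gamma':=\min\{\gamma_{\max},\alpha_{\min}/L\}$. Adding

$$
f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac L2\|z-x\|^2
$$

and

$$
g(z)+\langle\nabla f(x),z-x\rangle+\tfrac1{2\gamma}\|z-x\|^2\le g(x)
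$$

proves the inequality in (i) for $x\in B'\cap\operatorname{dom}g$ and $\gamma\le\gamma'$. By (4.2), such stepsizes are accepted at points of $B'$.

Now let $x^{k-1}\in B$. All iterates from the current $x^{\rm ref}$ up to $x^{k-1}$ lie in $B'$. Since it was last set to $\gamma_{\max}$, the variable $a$ has thus been halved only while it exceeded $\gamma'$, so $a\ge\gamma'/2$. Both claims follow with $\gamma_B:=\min\{\gamma_{\min},\gamma'/4,\beta_{\min}\gamma'\}$. ∎

**Lemma 4.2 (Stationarity).** Let $x^\star$ be an accumulation point that lies in a bounded open set $B$. Then $d^k\to0$, $\Phi_k\downarrow\varphi(x^\star)$, $\varphi(x^k)\to\varphi(x^\star)$, and $(x^\star,-\nabla f(x^\star))\in\mathcal G_{\gamma_B}$.

*Proof.* By (4.2) and lower semicontinuity, $\Phi_k\ge\varphi(x^\star)$ for all $k$. So $\Phi_k$ converges and $d^k\to0$. The values $\varphi(x^k)=\Phi_{k-1}+(\Phi_k-\Phi_{k-1})/p_k$ have the same limit.

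Consider a subsequence with $x^k\to x^\star$. Along it, eventually $\gamma_k\ge\gamma_B$, and so $w^k\to-\nabla f(x^\star)$. The last claim follows from (4.1) and the closedness of $\mathcal G_{\gamma_B}$. Taking $z=x^\star$ in (2.1) gives $\limsup g(x^k)\le g(x^\star)$ along the subsequence. Hence the common limit is $\varphi(x^\star)$. ∎

For Lemmas 4.3–4.5 and Theorem 4.6, let $x^\star$ be a regular accumulation point of an infinite run, and let $B$ be the open unit ball around it. Fix a nondegenerate $\sigma$-model with $\sigma\le\gamma_B/2$, and choose it tight if $x^\star$ is tightly regular. Put $h^k:=x^k-x^\star$.

**Lemma 4.3 (Local behavior).** In the notation of (m1), the following hold.

(i) $\|h\|\le C\|w+\nabla f(x)\|$ for some $C$ and all $(x,w)\in\mathcal G_\sigma$ near $(x^\star,w^\star)$.

(ii) $\varphi(x)=\varphi(x^\star)+\frac12\langle HPh,Ph\rangle+o(\rho^2)$ for these pairs.

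(iii) If $H\succ0$, then $x^\star$ is a strong local minimizer.

*Proof.* (i) Put $r:=w+\nabla f(x)$. Then $w-w^\star=r-(\nabla f(x)-\nabla f(x^\star))$, so $\rho=O(\|h\|+\|r\|)$. By (a1), (m2) and $h-Ph=o(\rho)$,

$$
P(\nabla f(x)-\nabla f(x^\star))=FPh+o(\rho).
$$

With (m1), this gives $HPh=Pr+o(\rho)$. Since $H$ is invertible, $\|h\|=O(\|r\|)+o(\|h\|+\|r\|)$, which proves (i).

(ii) The function $R(h):=f(x^\star+h)-f(x^\star)+\langle w^\star,h\rangle$ has gradient $O(\|h\|)$. Thus $R(h)=R(Ph)+o(\rho^2)$. Integrating (m2) gives $R(Ph)=\frac12\langle FPh,Ph\rangle+o(\rho^2)$. Now add the expansion of $g$ in (m1).

(iii) Let $x\in\operatorname{dom}g$ be near $x^\star$. Take $z\in\mathrm T_\sigma(x)$ and $w:=(x-z)/\sigma-\nabla f(x)$. Apply (2.2) to $(z,w)\in\mathcal G_\sigma$ and $(x^\star,w^\star)\in\mathcal G_{2\sigma}$. With a local Lipschitz constant $L$, this yields

$$
\tfrac1{4\sigma}\|z-x^\star\|^2\le(\sigma^{-1}+L)\,\|x-x^\star\|\,\|z-x^\star\|.
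$$

So the pair $(z,w)$ has $\rho=O(\|x-x^\star\|)$. By (ii), (m1) and Lemma 4.1(i), there is $c>0$ such that

$$
\varphi(x)\ge\varphi(x^\star)+c\|z-x^\star\|^2+c\|x-z\|^2-o(\|x-x^\star\|^2).
$$

The two middle terms sum to at least $\frac c2\|x-x^\star\|^2$. ∎

**Lemma 4.4 (Convergence).** We have $(x^k,w^k)\to(x^\star,w^\star)$ and $\|h^k\|=O(\|d^k\|)$. The safeguards are triggered only finitely often.

*Proof.* Every accumulation point $x\in B$ satisfies $(x,-\nabla f(x))\in\mathcal G_\sigma$, by Lemma 4.2. Lemma 4.3(i) then shows that $x^\star$ is an isolated accumulation point. Since $d^k\to0$, we get $x^k\to x^\star$. Otherwise the sequence would visit infinitely often a compact annulus around $x^\star$ that contains no accumulation point.

Eventually $\gamma_k\ge\gamma_B$. Thus $(x^k,w^k)\in\mathcal G_\sigma$ and $w^k+\nabla f(x^k)=O(\|d^k\|)$. This gives $w^k\to w^\star$ and, by Lemma 4.3(i), the error bound.

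Convergence implies that (S2) is triggered finitely often. After the last such time, $a$ can only be halved, and (S1) is not triggered in $B$ once $a\le\gamma_B$. ∎

Let $a$ now denote the final value of that variable, and put $b:=a/2$. All late probing iterations have accepted stepsize $a$ or $b$. The next lemma describes them at the scale of the current error.

**Lemma 4.5 (Rescaled limits).** Let $k_l\to\infty$ and $c_1,c_2,\ldots\in\{a,b\}$. Suppose that, for each $i\ge1$ and all large $l$, iteration $k_l+i$ is a probing iteration with stepsize $c_i$. Then $M_{c_i}\succ0$, and $h^{k_l}\ne0$ for large $l$. Along a subsequence, $h^{k_l+i}/\|h^{k_l}\|\to\xi_i$ for all $i\ge0$, where:

(i) $\|\xi_0\|=1$, and $\|\xi_1\|\le C$ with $C$ independent of $(k_l)$;

(ii) $\xi_i\in V$ for $i\ge1$, and also for $i=0$ if the model is tight;

(iii) $\xi_i=A_{c_i}\xi_{i-1}$ whenever $\xi_{i-1}\in V$;

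(iv) $\xi_i\to0$ as $i\to\infty$.

*Proof.* If $c\in\{a,b\}$ is accepted infinitely often, then $(x^\star,w^\star)\in\mathcal G_c$ by (4.1). So $M_c\succ0$ by (m3) and (n1).

For a late iteration $k$ with stepsize $c$,

$$
w^k-w^\star=c^{-1}(h^{k-1}-h^k)-\big(\nabla f(x^{k-1})-\nabla f(x^\star)\big).
$$

Put $s_k:=\|h^{k-1}\|+\|h^k\|$. Then (m1) gives $h^k-Ph^k=o(s_k)$ and

$$
M_cPh^k=c^{-1}Ph^{k-1}-P\big(\nabla f(x^{k-1})-\nabla f(x^\star)\big)+o(s_k).\tag{4.3}
$$

Hence $\|h^k\|\le C\|h^{k-1}\|$ for all late probing iterations. In particular $h^{k-1}\neq0$, because $d^k\ne0$. A diagonal argument yields the limits, together with (i) and (ii).

If $\xi_{i-1}\in V$, divide (4.3) for $k=k_l+i$ by $\|h^{k_l}\|$. By (a1) and (m2), the limit is $M_{c_i}\xi_i=(c_i^{-1}I-F)\xi_{i-1}$. This is (iii).

Iteration $k_l+1$ has weight $1$. So (4.2), Lemma 4.2 and Lemma 4.3(ii) give

$$
\kappa\sum_{i\ge2}\|d^{k_l+i}\|^2\le\Phi_{k_l+1}-\varphi(x^\star)=\varphi(x^{k_l+1})-\varphi(x^\star)=O(\|h^{k_l}\|^2).
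$$

By Fatou's lemma, $\sum_i\|\xi_i-\xi_{i-1}\|^2<\infty$. For $i\ge2$ we have $\xi_i-\xi_{i-1}=-M_{c_i}^{-1}H\xi_{i-1}$. Since $H$ is invertible, (iv) follows. ∎

We can now exclude saddles. The waiting phase ends near an eigenvector of $A_a$. At a saddle, the switching phase would amplify this vector, contrary to Lemma 4.5(iv).

**Theorem 4.6.** Let $x^\star$ be a regular accumulation point of an infinite run of Algorithm 3.1. Then $x^k\to x^\star$. Suppose in addition that one of the following holds:

(i) $x^\star$ is tightly regular;

(ii) $\liminf_k\|x^k-x^\star\|^{1/k}>0$.

Then $x^\star$ is a strong local minimizer of $\varphi$.

*Proof.* Convergence is Lemma 4.4. The nonincreasing sequence $\theta_k$ has a limit $\theta\ge0$. Under (ii), the bound $\|h^k\|=O(\|d^k\|)$ and the fact that no $d^k$ vanishes give $\theta>0$. So in both cases, *either $\theta>0$ or the model is tight*.

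*Step 1: there are infinitely many rounds.* Suppose not. Then the run stays forever in the waiting phase of some round $j$, and Lemma 4.5 applies to every sequence $k_l\to\infty$, with all $c_i=a$.

Consider a limit sequence with $\xi_1\ne0$. Expand $\xi_1$ in eigenspaces of $A_a$, and let $\lambda$ be an eigenvalue of largest modulus that occurs. By (n2), $\lambda$ is unique and nonzero. By (n1), $\lambda\ne1$. For $i\geq 2$ put

$$
\delta_i:=\xi_i-\xi_{i-1}=A_a^{i-2}(A_a-I)\xi_1 .
$$

Then $\lambda^{-i}\delta_i$ converges to a nonzero vector. With $\mu_i:=\langle\delta_{i+1},\delta_i\rangle/\|\delta_i\|^2$, it follows that

$$
\mu_i\to\lambda,\qquad\|\delta_{i+1}-\mu_i\delta_i\|/\|\delta_i\|\to0.
$$

If $|\lambda|>\theta$, fix $i$ so large that $|\mu_i|>\theta$ and the last quotient is below $1/j$. Then (3.1) holds at $k=k_l+i+1$ for large $l$, and the phase ends. Therefore $|\lambda|\le\theta$.

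If $\theta=0$, the model is tight. Then $\xi_1=A_a\xi_0\ne0$, since $A_a$ is invertible by (n2). We obtain $0<|\lambda|\le0$, a contradiction.

If $\theta>0$, then every limit sequence satisfies $\|\xi_i\|\le C'\theta^{i-1}$ for $i\ge1$, with a common constant $C'$. Since $(k_l)$ was arbitrary,

$$
\limsup_{k\to\infty}\|h^{k+i}\|/\|h^k\|\le C'\theta^{i-1}\qquad\text{for every }i\ge1.
$$

Hence $\limsup_k\|h^k\|^{1/k}\le(C'\theta^{i-1})^{1/i}$ for every $i$, so this upper limit is at most $\theta$. The same bound holds for $d^k=h^k-h^{k-1}$. But $\|d^k\|^{1/k}\ge2\theta_k\ge2\theta$, again a contradiction.

*Step 2: the waiting phases end along an eigenvector.* By Step 1 and Lemma 4.4, all late rounds are completed. Let $k_j+2$ be the last iteration of the waiting phase of round $j$. Apply Lemma 4.5 to $(k_j)$, with $c_1=c_2=a$ and $c_i=b$ for $i\ge3$.

We have $\xi_1\ne\xi_0$. Otherwise $\xi_0$ would be a nonzero fixed point of $A_a$ in $V$, contrary to (n1). So $\lambda_{k_j+2}$ converges along the subsequence to some $\lambda$, and (3.1) gives

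$$
\xi_2-\xi_1=\lambda(\xi_1-\xi_0),\qquad|\lambda|\ge\theta.\tag{4.4}
$$

If $\theta>0$, then (4.4) and $\xi_1,\xi_2\in V$ show that $\xi_0\in V$. If $\theta=0$, tightness gives the same. Thus (4.4) reads $(A_a-I)(A_a-\lambda I)\xi_0=0$, and so $A_a\xi_0=\lambda\xi_0$. By (n2), $\lambda\ne0$. Therefore $e:=\xi_2=\lambda^2\xi_0$ is an eigenvector of $A_a$.

*Step 3: conclusion.* By Lemma 4.5, $A_b^ie=\xi_{i+2}\to0$. Condition (n3) gives $H\succ0$, and Lemma 4.3(iii) completes the proof. ∎

### 4.1 Generic Problems

It remains to show that regularity is typical. The linear algebra is contained in the following lemma, which is proved in the Additional Material. An operator is *scalar* if it is a multiple of the identity.

**Lemma 4.7.** Let $V$ be a Euclidean space, and let $G,H$ range over its symmetric operators.

(i) Fix $G$ such that $M_a$ is invertible for all $a\in\Gamma$. If $\dim V\ge2$, assume that $G$ is not scalar. Then (n1)–(n3) hold for almost every $H$.

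(ii) Fix an invertible $H$. Then (n1)–(n3) hold for almost every $G$.

For $v\in\mathbb R^n$, a symmetric matrix $Q$ and a diagonal matrix $D\succeq0$, define

$$
\tilde f(x):=f(x)+\langle v,x\rangle+\tfrac12\langle Qx,x\rangle,\qquad
\tilde g(x):=g(x)+\tfrac12\langle Dx,x\rangle.\tag{4.5}
$$

This pair again satisfies (a1) and (a2). "Almost every" refers to Lebesgue measure on the parameters $(v,Q,D)$.

**Proposition 4.8.** For almost every $(v,Q,D)$, all proximally stationary points of $(\tilde f,\tilde g)$ are regular. If $g$ is definable, they are tightly regular.

*Proof.* *Step 1: expansions for the unperturbed pair.* Fix $\tau\in(0,\gamma_g/2)$. The function

$$
\Psi(y):=\sup_z\big\{\langle y,z\rangle-\tfrac12\|z\|^2-\tau g(z)\big\}
$$

is finite and convex. The maximizers form the set $\operatorname{prox}_{\tau g}(y)$, which is contained in $\partial\Psi(y)$. Let $\pi$ be a Borel selection of $\operatorname{prox}_{\tau g}$. By (F1), (a1) and (F2), there is a Borel set $Y_\tau$ of full measure on which the expansions in (F1) hold and $\nabla f\circ\pi$ has a derivative $J$.

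For $y\in Y_\tau$, put $x:=\pi(y)$, $w:=(y-x)/\tau$ and $V:=\operatorname{ran}\Pi$. For a matrix $S$, write $S_V:=PS|_V$. Define

$$
G:=\tau^{-1}(\Pi_V^{-1}-I),\qquad F:=PJ\,\Pi_V^{-1}.
$$

Let $(x',w')\in\mathcal G_\tau$ tend to $(x,w)$. Put $h:=x'-x$, $\rho:=\|h\|+\|w'-w\|$ and $\eta:=h+\tau(w'-w)$. Then $x'\in\operatorname{prox}_{\tau g}(y+\eta)$, so $h=\Pi\eta+o(\rho)$. It follows that $h-Ph=o(\rho)$ and $P\eta=\Pi_V^{-1}Ph+o(\rho)$. The latter says that $P(w'-w)=GPh+o(\rho)$.

Next, insert the expansion of $\Psi$ into $\tau g(x')=\langle y+\eta,x'\rangle-\frac12\|x'\|^2-\Psi(y+\eta)$. This gives

$$
\begin{aligned}
\tau\big(g(x')-g(x)-\langle w,h\rangle\big)
&=\langle\eta,h\rangle-\tfrac12\|h\|^2-\tfrac12\langle\Pi\eta,\eta\rangle+o(\rho^2)\\
&=\tfrac\tau2\langle GPh,Ph\rangle+o(\rho^2).
\end{aligned}
$$

So the three expansions of (m1) hold at $(x,w)$ on $\mathcal G_\tau$.

For $\xi\in V$, the choice $\eta=\Pi_V^{-1}\xi$ and $x'=\pi(y+\eta)$ produces a pair in $\mathcal G_\tau$ with

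$$
h=\xi+o(\|\xi\|),\qquad\rho=O(\|\xi\|).\tag{4.6}
$$

By (a1), we get $\nabla f(x+\xi)=\nabla f(x)+J\Pi_V^{-1}\xi+o(\|\xi\|)$, which gives (m2). The operator $F$ is symmetric, being the second Fréchet derivative at $0$ of $f(x+\cdot)$ on $V$.

If $g$ is definable, so is $\Psi$, and we remove the null set of (F3) from $Y_\tau$. By the constant rank theorem, $\operatorname{prox}_{\tau g}=\nabla\Psi$ then maps a neighborhood of $y$ onto a $C^1$ submanifold with tangent space $V$ at $x$. Hence $h-Ph=o(\|h\|)$.

*Step 2: the exceptional set.* Fix $y\in Y_\tau$. For $a\in\Gamma$, the determinant of $a^{-1}I+G+D_V$ is a nonzero polynomial in $D$, as one sees by taking large scalar $D$. If $\dim V\ge2$, some coordinate projector $D$ has $D_V$ of rank one, so $G+D_V$ is nonscalar for almost every $D$. Also, $Q\mapsto Q_V$ is linear and onto the symmetric operators on $V$. By Lemma 4.7(i), the pair

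$$
(F+Q_V,\ G+D_V)\tag{4.7}
$$

satisfies (n1)–(n3) for almost every $(Q,D)$.

Let $N_\tau$ be the set of $(y,Q,D)$ for which $y\notin Y_\tau$ or (4.7) violates one of these conditions. For each $a$, the conditions are semialgebraic in $(\Pi,J,Q,D)$. Indeed, $A_b^ie\to0$ just means that $e$ lies in the span of the eigenvectors of $A_b$ with eigenvalue in $(-1,1)$. So $N_\tau$ is Borel, and it is null by Fubini's theorem.

Put $S_\tau:=\{x+\tau w:(x,w)\in\mathcal G_{2\tau}(g)\}$. For two such points $y,y'$, inequality (2.2) gives $\langle y-y',x-x'\rangle\ge\frac12\|x-x'\|^2$. Thus $(x,w)$ is a Lipschitz function of $y\in S_\tau$. The map

$$
(y,Q,D)\mapsto\big(-\nabla f(x)-w-(Q+D)x,\ Q,\ D\big),\qquad y\in S_\tau,
$$

is therefore locally Lipschitz, between subsets of spaces of equal dimension. It sends the points of $N_\tau$ with $y\in S_\tau$ to a null set $E_\tau$. Let $E$ be the union of the $E_\tau$ over rational $\tau$.

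*Step 3: models for the perturbed pair.* Let $(v,Q,D)\notin E$ and $(x,-\nabla\tilde f(x))\in\mathcal G_\sigma(\tilde g)$. Choose a rational $\tau\in(0,\gamma_g/2)$ with $(2\tau)^{-1}\ge\sigma^{-1}+\|D\|$. By (2.1),

$$
(x',w')\in\mathcal G_\sigma(\tilde g)\quad\Longrightarrow\quad(x',w'-Dx')\in\mathcal G_{2\tau}(g)\subset\mathcal G_\tau(g).\tag{4.8}
$$

Put $w:=-\nabla\tilde f(x)-Dx$ and $y:=x+\tau w\in S_\tau$. The map of Step 2 sends $(y,Q,D)$ to $(v,Q,D)$. Hence $y\in Y_\tau$, $x=\pi(y)$, and (4.7) satisfies (n1)–(n3).

By Step 1 and (4.8), the subspace $V$ and the operators (4.7) satisfy (m1) and (m2) for $(\tilde f,\tilde g)$, with tightness if $g$ is definable. Finally, suppose that $(x,w+Dx)\in\mathcal G_\gamma(\tilde g)$. At the points $x'$ in (4.6),

$$
\tilde g(x')=\tilde g(x)+\langle w+Dx,h\rangle+\tfrac12\langle(G+D_V)\xi,\xi\rangle+o(\|\xi\|^2).
$$

Comparison with (2.1) gives $G+D_V\succeq-\gamma^{-1}I$, which is (m3). ∎

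**Theorem 4.9 (Main result).** Suppose that (a1) and (a2) hold. There is a null set $E$, depending only on $f$, $g$ and $\gamma_{\max}$, with the following property. Let $(v,Q,D)\notin E$ and put $\tilde\varphi:=\tilde f+\tilde g$. Consider any infinite run of Algorithm 3.1 on the pair (4.5), from any $x^0\in\operatorname{dom}g$, and let $x^\star$ be an accumulation point. Then

$$
x^k\to x^\star\qquad\text{and}\qquad\tilde\varphi(x^k)\to\tilde\varphi(x^\star).
$$

Moreover, $x^\star$ is a strong local minimizer of $\tilde\varphi$ if one of the following holds:

(i) $g$ is definable, for instance semialgebraic;

(ii) $\liminf_k\|x^k-x^\star\|^{1/k}>0$.

*Proof.* By Lemma 4.2, the values converge and $x^\star$ is proximally stationary. By Proposition 4.8 it is regular, and tightly regular in case (i). Now apply Theorem 4.6. ∎

If $\inf\varphi$ is finite, as in [7], and $Q\succ0$, then $\tilde\varphi$ is coercive. In that case every infinite run has an accumulation point.

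For smooth problems, it is enough to perturb the splitting and leave the objective unchanged.

**Corollary 4.10.** Let $\varphi\in C^2(\mathbb R^n)$ have an invertible Hessian at every critical point. For a symmetric matrix $D\succ0$, apply Algorithm 3.1 with $g=\frac12\langle D\,\cdot,\cdot\rangle$ and $f=\varphi-g$, so that

$$
x^k=x^{k-1}-(\gamma_k^{-1}I+D)^{-1}\nabla\varphi(x^{k-1}).
$$

For almost every $D$, each infinite run with an accumulation point converges to a strong local minimizer of $\varphi$. If $\nabla\varphi$ is $L$-Lipschitz and $\gamma_{\max}L<1$, then every run from a noncritical point is infinite.

*Proof.* At a critical point $x^\star$, the choice $V=\mathbb R^n$, $G=D$ and $H=\nabla^2\varphi(x^\star)$ gives a tight $\sigma$-model for every $\sigma$. Critical points are isolated, hence countable. By Lemma 4.7(ii), all these models are nondegenerate for almost every $D$. Lemma 4.2 and Theorem 4.6 give the first claim.

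If $\gamma_{\max}L<1$, each step map is the identity minus a contraction. It is therefore injective, and its fixed points are the critical points. A run from a noncritical point never reaches one of them. ∎

## 5 Spectral Stepsize and Examples

The free phases may use the safeguarded Barzilai–Borwein stepsize and the averaged merit, as in the experiments of [7]. Their lengths are arbitrary, and test (3.1) costs no extra evaluation of $f$, $\nabla f$ or the proximal mapping. If $g$ is separable, the proximal mapping of $\tilde g$ reduces to rescaled scalar proximal mappings of the components of $g$.

Two examples explain the form of the result.

**Example 5.1 (The stepsizes must react to the iterates).** On $\mathbb R^2$, let

$$
\varphi(x)=\tfrac12(x_1^2-x_2^2),\qquad g(x)=\tfrac12(x_1+x_2)^2,\qquad f=\varphi-g.
$$

Let $H,G,F$ be the respective Hessians, and assume $\gamma_{\max}\|F\|\le\alpha_{\min}$. Then every trial stepsize is accepted, $\varphi$ decreases sufficiently at each step, and $x^k=A_{\gamma_k}x^{k-1}$. Each $A_\gamma$ has positive eigenvalues, exactly one of which exceeds $1$.

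Fix any sequence $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$ in advance. The sets

$$
\{x:\ \|x\|=1,\ \varphi(A_{\gamma_N}\cdots A_{\gamma_1}x)\ge0\},\qquad N\ge1,
$$

are compact and nested, and they are nonempty because the matrices are invertible. Start from a common point. Then $\varphi(x^k)\ge0$ for all $k$, so $d^k\to0$ and hence $x^k\to0$. This is an infinite run converging to the saddle. Such a starting point thus exists for every realization of stepsizes drawn at random without regard to the iterates.

On the other hand, the origin is tightly regular, with $V=\mathbb R^2$. Conditions (n1) and (n2) are clear. A violation of (n3) would give a common eigenvector $e$ of $A_a$ and $A_b$. Then $M_ae$ and $M_be$ would both be parallel to $He$, making $e$ a common eigenvector of $G$ and $H$. There is none. By Theorem 4.6, no run of Algorithm 3.1 from $x^0\ne0$ accumulates at the origin.

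**Example 5.2 (Both quadratic terms are needed).** Let $f(x)=\frac12(x_1^2-x_2^2)$, $g=0$ and $\gamma_{\max}<\frac12$. Take any $v$ and small $Q,D$, with $Q=0$ or $D=0$. The perturbed objective has a unique critical point, which is a saddle. The line through it along the positive eigendirection of the Hessian is invariant under every step. On this line the objective is strongly convex and the steps are injective. So every run that starts on the line, away from the saddle, is infinite and converges to the saddle. Neither $Q$ nor $D$ can therefore be omitted from Theorem 4.9.

## 6 Conclusions

For generic problems with a locally Lipschitz gradient, a deterministic choice of stepsizes upgrades the stationarity guarantee of the nonmonotone proximal gradient method to convergence to a strong local minimizer. This holds for every infinite run with an accumulation point when $g$ is definable. For other $g$, it holds unless the error decays superlinearly along a subsequence.

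We do not know whether this last exception can be removed. It would also be useful to bound the number of rounds needed to leave a saddle.

## Additional Material

*Proof of Lemma 4.7.* Since $\Gamma$ is countable, it suffices to treat one $a\in\Gamma$. Let $m:=\dim V$, and assume $m\geq1$. In both parts, (n1) fails only on the zero set of a nonzero polynomial. So assume that $H$ is invertible and $M_a\succ0$. Then $M_b\succ0$ as well.

*Condition (n2).* The eigenvalues of $A_a$ are $1-\nu$, where $\nu$ runs over the eigenvalues of $M_a^{-1}H$. Thus (n2) fails exactly when $\nu+\nu'=2$ for two of them, equal or not. Replacing $H$ by $tH$ in part (i), or $M_a$ by $t^{-1}M_a$ in part (ii), multiplies each $\nu$ by $t$. So each ray contains only finitely many failures, and the failures form a null set.

*Condition (n3).* If $H\succ0$, there is nothing to prove. If $H\prec0$, all eigenvalues of $A_b$ exceed $1$, and (n3) holds. These cases cover $m=1$ and scalar $H$. We may therefore assume that $m\ge2$ and that the fixed operator is nonscalar. Call the fixed operator $K$ and the variable one $X$, so that $\{K,X\}=\{G,H\}$.

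Suppose that (n3) fails. Then there is a unit vector $e$ with $He=\nu M_ae$ for some $\nu\ne0$, and $A_b^ie\to0$. Since $H$ has a negative eigenvalue, there is also a unit vector $u$ with $Hu=\mu M_bu$ for some $\mu<0$. The operator $HA_b$ is symmetric, so

$$
\langle Hu,A_b^ie\rangle=(1-\mu)^i\langle Hu,e\rangle.
$$

The left side tends to $0$ and $1-\mu>1$. Hence $\langle u,He\rangle=0$, and then $\langle u,M_ae\rangle=\langle u,M_be\rangle=0$. As $M_b-M_a=a^{-1}I$, we obtain $\langle u,e\rangle=\langle u,Ge\rangle=0$. So $(e,u)$ belongs to

$$
Z:=\{(e,u):\ \|e\|=\|u\|=1,\ \langle u,e\rangle=\langle u,Ke\rangle=0\}.
$$

The set $Z$ is semialgebraic, and we split it into two parts.

- Where $e$ is not an eigenvector of $K$, the vector $u$ is orthogonal to a plane. This part is empty if $m=2$, and otherwise has dimension at most $(m-1)+(m-3)$.
- The unit eigenvectors of the nonscalar operator $K$ form a set of dimension at most $m-2$. So the remaining part has dimension at most $(m-2)+(m-2)$.

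Thus $\dim Z\le2m-4$.

Given $(e,u,\nu,\mu)$, the equations $He=\nu M_ae$ and $Hu=\mu M_bu$ prescribe $Xe$ and $Xu$. Since $e$ and $u$ are orthonormal, the map $X\mapsto(Xe,Xu)$ on symmetric operators has rank $2m-1$. The operators $X$ that violate (n3) therefore lie in a semialgebraic set of dimension at most

$$
(2m-4)+2+\tfrac{m(m+1)}2-(2m-1)=\tfrac{m(m+1)}2-1.
$$

This set is null. ∎

## References

[1] L. Bai, Y. Hu, H. Wang, and X. Yang, Avoiding strict saddle points of nonconvex regularized problems, arXiv:2401.09274.

[2] P. Bianchi, W. Hachem, and S. Schechtman, Stochastic subgradient descent escapes active strict saddles on weakly convex functions, arXiv:2108.02072.

[3] Z. Chen, Y. Li, and J. Lu, On the global convergence of randomized coordinate gradient descent for non-convex optimization, arXiv:2101.01323.

[4] Y.-H. Dai, W. W. Hager, K. Schittkowski, and H. Zhang, The cyclic Barzilai–Borwein method for unconstrained optimization, *IMA J. Numer. Anal.* 26 (2006).

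[5] D. Davis and D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, *Found. Comput. Math.* 22 (2022), arXiv:1912.07146.

[6] D. Davis, D. Drusvyatskiy, and L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization, arXiv:2108.11832.

[7] A. De Marchi, Proximal gradient methods beyond monotony, *J. Nonsmooth Anal. Optim.* 4 (2023), 10290, arXiv:2211.04827.

[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

[9] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016).

[10] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[11] X. Jia and K. Wang, Convergence analysis of nonmonotone proximal gradient methods under local Lipschitz continuity and Kurdyka–Łojasiewicz property, arXiv:2411.19256.

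[12] C. Kanzow and L. Lehmann, Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption, arXiv:2411.12376.

[13] C. Kanzow and P. Mehlitz, Convergence properties of monotone and nonmonotone proximal gradient methods revisited, *J. Optim. Theory Appl.* 195 (2022), 624–646.

[14] K. Kume and I. Yamada, Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms, arXiv:2609.03950.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, First-order methods almost always avoid saddle points, arXiv:1710.07406.

[16] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976).

[17] J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Stat. Comput.* 4 (1983), 553–572.

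[18] A.-A. Muşat and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.

[19] A.-A. Muşat and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.

[20] G. Olikier and I. Waldspurger, Projected gradient descent accumulates at Bouligand stationary points, *SIAM J. Optim.* (2025), arXiv:2403.02530.

[21] R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 2 (1985).

[22] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[23] H. Zhang and W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.* 14 (2004), 1043–1056.
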